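# Approximation Analysis of Weighted Cascades under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viral marketing campaign is described by its budget, its coverage and its duration. Goyal, Bonchi, Lakshmanan and Venkatasubramanian showed that greedy seeding reaches coverage η − ε by a given deadline with at most 1 + ln(η/ε) times the optimal budget. They also showed that, for general independent cascades, a logarithmic overrun is unavoidable even when the optimal campaign lasts one round.

We ask what governs the overrun in the *weighted cascade* model, a standard benchmark that their experiments use. The answer is the deadline. On every undirected network, greedy seeding reaches the full target η within R rounds using at most (4 ln(R+3) + ½)·OPT + 1 seeds. There is no shortfall, and the factor depends on neither the network nor η.

This is optimal up to a constant. For every large fixed R, an overrun below c ln R is NP-hard to achieve, even on simple undirected graphs and even if the algorithm's cascade may run forever. Thus MINTIME can be solved in optimal time and with full coverage at a budget overrun of O(log R_OPT), and not with less.

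**Keywords:** Social Networks · Weighted Cascade · Approximation Analysis · Branching Processes · MINTSS · MINTIME

## 1 Introduction

In viral marketing, a few *seed* users are given a product and adoption then spreads through a social network. Kempe et al. (2003) fixed the number of seeds and maximized the expected number of adopters, or *coverage* (MAXINF). Goyal et al. (2010) studied the other directions of this trade-off. MINTSS asks for the fewest seeds that reach coverage η. MINTIME asks for the fewest rounds in which k seeds can do so.

Time plays no role in their bounds. Their algorithm overruns the budget by 1 + ln(η/ε) whatever the deadline, and their hard instances finish in one round. In those instances, however, a user has many neighbors, each of whom convinces her with certainty. The weighted cascade (WC) model excludes this: a user of degree d is convinced by each neighbor with probability 1/d.

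This suggests a question. *Under WC, must the budget overrun grow with the size of a campaign, or only with its duration?* We show that it is determined by the duration, and we find its order of growth.

### 1.1 Our Contributions

- With deadline R, the greedy algorithm reaches η with no shortfall and an overrun of 4 ln(R+3) + O(1) (Section 4, Theorem 1). This also holds on every digraph whose arc probabilities are at most ½ and sum to at most 1 at each node. Monte Carlo estimates of the coverage suffice (Theorem 2).

- WC on simple undirected graphs can simulate any set system up to error δ, in a number of rounds polynomial in 1/δ and the element frequency (Section 4, Theorem 3). Hence, without a deadline, MINTSS under WC is hard to approximate within c ln n.

- For MINTIME under WC, the best achievable overrun is Θ(log R_OPT) (Section 5, Theorems 4 and 6). The algorithm needs no slack in time or coverage. The lower bound holds with unlimited slack in time.

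- Submodularity alone does not explain the upper bound. On digraphs to which Theorem 1 applies, the linear threshold model with the same weights requires an overrun linear in R, assuming the Unique Games Conjecture (Section 5, Theorem 5).

Section 2 fixes notation, Section 3 reviews earlier work, and Section 6 lists open problems. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

In the *independent cascade* (IC) model on a digraph with n nodes, each arc (u,v) is *live* independently with probability p_uv. A seed set S activates v at time d(S,v), the length of a shortest live path from S to v. We write

$$\sigma^R(S)=\sum_v \Pr[d(S,v)\le R],$$

and σ(S) for the coverage with no deadline. Both functions are monotone and submodular. The *gain* of v at S is σ^R(S ∪ {v}) − σ^R(S). WC on an undirected graph is IC with p_uv = 1/deg(v) for both orientations of each edge.

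**Problem 1 (MINTSS with a deadline).** Given η ≤ n and R ≥ 1, find a smallest S with σ^R(S) ≥ η. Its size is denoted OPT. Plain MINTSS uses σ instead.

**Problem 2 (MINTIME).** Given k and η, find the least R, denoted R_OPT, and a set S with |S| ≤ k and σ^R(S) ≥ η.

Call a digraph *normalized* if every p_uv ≤ ½ and Σ_u p_uv ≤ 1 for every v. Subgraphs of normalized digraphs are normalized. Our algorithms apply to normalized digraphs and to WC on any undirected graph, which we treat together as follows.

In a WC network, call a node of degree one a *leaf*, except that in a single-edge component only one end is called a leaf. Let C be the set of non-leaves. The subgraph induced by C is normalized. Replacing a seeded leaf by its neighbor never lowers σ^R for R ≥ 1, so we only consider S ⊆ C. Shortest live paths from such an S never pass through a leaf, and a leaf is activated exactly one round after its neighbor. Hence

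$$\sigma^R(S)=\sum_{(v,r)\in\mathcal T}\Pr[d(S,v)\le r], \tag{1}$$

with distances taken inside C. The multiset 𝒯 contains (v,R) for each v ∈ C, and one copy of (v,R−1) for each leaf attached to v. For a normalized digraph, (1) holds with C the set of all nodes. In both cases σ^R(C) = n.

We use the inequality of Harris (1960): under a product measure, the intersection of decreasing events has probability at least the product of their probabilities.

## 3 Related Work

The closest work is Goyal et al. (2010). Zhang et al. (2014) removed the shortfall for η < n, obtaining roughly ln(ηn/(n−η))·OPT + 1 seeds. To our knowledge, no earlier guarantee for WC is bounded in terms of the deadline alone.

Chen et al. (2012) studied MAXINF with a deadline. Dinh et al. (2014) and Charikar et al. (2016) studied bounded-round seeding with deterministic thresholds, including its hardness. Coverage in those threshold models is not submodular.

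For undirected graphs, Khanna and Lucier (2014) beat 1 − 1/e for MAXINF when p_uv = p_vu, a symmetry that WC lacks. Schoenebeck and Tao (2019) proved APX-hardness on undirected graphs. Schoenebeck et al. (2020) used large cliques to make undirected edges act as one-way arcs, and our reduction uses a clique for the same purpose.

Our greedy analysis builds on the pricing argument of Chvátal (1979). Wolsey (1982) bounded the greedy ratio by the logarithm of the factor by which gains can shrink; compare the curvature of Conforti and Cornuéjols (1984). Under WC that factor is not bounded in terms of R, since a hub loses almost all its gain once its neighbors are seeded. Lemma 2 supplies a weaker property that suffices.

Lemma 1 is a version of Kolmogorov's survival estimate for critical branching processes. Exploring live arcs backwards is standard (Borgs et al., 2014). Lemma 5 is the reduction of Lund and Yannakakis (1994), with the element frequency made explicit.

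## 4 Minimum Target Set Selection

### 4.1 An Approximation without Shortfall

We analyze the unit-cost greedy algorithm of Goyal et al., run with ε = 0 and restricted to C.

> **Algorithm 1.** Start with S = ∅. While σ^R(S) < η, add to S a node of C ∖ S with the largest gain.

Put β(R) = 4 ln(R+3) + ½.

**Theorem 1.** *On a normalized digraph, or under WC on an undirected graph, Algorithm 1 returns S with σ^R(S) ≥ η and |S| ≤ β(R)·OPT + 1.*

The idea is to credit each activation to the seed that arrives first. We show that a seed is the only one to arrive in at least an R^(−O(1)) fraction of the cases credited to it. Its gain therefore has a floor, which cuts off the harmonic sum in the usual analysis.

**Lemma 1.** *In a normalized digraph, for any node z and h ≥ 1, the probability that no live simple path with h arcs ends at z is at least ((h+1)/(h+3))². In particular, such a path exists with probability at most 4/(h+4).*

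**Proof.** The second claim follows from the first because (h+2)(h+4) ≤ (h+3)². It is also trivially true for h = 0.

Assume the second claim for h − 1, and put s = 4/(h+3). For an in-neighbor u of z, consider the event that (u,z) is live and some live simple path with h − 1 arcs ends at u and avoids z. This event is increasing and has probability at most p_uz·s. By concavity, ln(1 − ps) ≥ 2p ln(1 − s/2) for 0 ≤ p ≤ ½. By Harris's inequality, none of these events occurs with probability at least

$$\prod_u(1-p_{uz}s)\ \ge\ (1-s/2)^2=\Big(\frac{h+1}{h+3}\Big)^2. \qquad\square$$

A *point* is a pair consisting of an element (v,r) of 𝒯 and a set of live arcs. Let μ be the product of counting measure on 𝒯 and the law of the live arcs. Let Γ(S) be the set of points with d(S,v) ≤ r. By (1), σ^R(S) = μ(Γ(S)). Put

$$Q=(R+2)^2(R+3)^2/9 .$$

**Lemma 2.** *For every A ⊆ C, the set Γ(A) can be partitioned into sets Γ_u ⊆ Γ({u}), one for each u ∈ A, such that*

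$$\mu(\Gamma_u)\le Q\,\big(\sigma^R(A)-\sigma^R(A\setminus\{u\})\big).$$

**Proof.** Fix (v,r). Order the simple paths from A to v by length, breaking ties in a fixed way. Let E_π be the event that π is the first live path. If E_π occurs and π has at most r arcs, put the point in Γ_u, where u is the first node of π.

Fix such a path π = (z_j, …, z_0), with z_j = u, z_0 = v and j ≤ r. For 0 ≤ i ≤ j, let H_i be the following event: no live simple path with max(j−i, 1) arcs ends at z_i while having all its other nodes off π. Let H be the intersection of the H_i.

We claim that on E_π ∩ H, no other node w ∈ A has a live path to v. Such a w cannot lie on π, since π is a shortest live path from A. Follow a live simple path from w until it first meets π, say at z_i after m ≥ 1 arcs. The event H_i forces m < max(j−i, 1), so m < j − i. Continuing along π gives a live path from A to v with m + i < j arcs, a contradiction.

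Now condition on π being live. Then E_π and all the H_i are decreasing events of the remaining arcs, and no H_i involves an arc of π. Harris's inequality and Lemma 1 give

$$\Pr[E_\pi\cap H]\ \ge\ \Pr[E_\pi]\cdot\frac14\prod_{h=1}^{j}\Big(\frac{h+1}{h+3}\Big)^2=\frac{9\Pr[E_\pi]}{(j+2)^2(j+3)^2}\ \ge\ \frac{\Pr[E_\pi]}{Q}.$$

The events E_π are disjoint. By the claim, the points in E_π ∩ H lie in Γ(A) ∖ Γ(A∖{u}). Summing over the paths π that start at u, and over 𝒯, proves the lemma. □

**Lemma 3.** *Let T = {u_1, …, u_t} ⊆ C be chosen in order, each u_i having at least 1/ρ times the largest gain then available. If σ^R(T) < σ^R(O) for some O ⊆ C of size k, then t ≤ ρβ(R)k.*

**Proof.** Let λ_i be the largest gain available at step i, and let λ be the largest gain at T. By submodularity, λ_i ≥ λ > 0. With A = T ∪ O,

$$\sigma^R(A)-\sigma^R(O)\le\sigma^R(A)-\sigma^R(T)\le k\lambda. \tag{2}$$

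Spread a charge of 1 uniformly over the points newly covered at step i. The price per unit of measure is at most ρ/λ_i, and the total charge is t. By (2), the charged points outside Γ(O) have measure at most kλ, so they pay at most ρk.

For the remaining points, apply Lemma 2 to A. For o ∈ O, start with D_o = Γ_o. Every other point of Γ(O) lies in some Γ_u with u ∈ A ∖ O; add it to D_o for one o ∈ O that covers it. The sets D_o ⊆ Γ({o}) then partition Γ(O). Write w_o = μ(Γ_o) and x_o = μ(D_o ∖ Γ_o).

For u ∈ A ∖ O, the sets Γ(A) ∖ Γ(A∖{u}) are disjoint and lie outside Γ(O). So Lemma 2 and (2) give

$$\sum_{o\in O} x_o\le Qk\lambda. \tag{3}$$

Suppose part of D_o is charged at step i. Then o has not been chosen before step i, so λ_i is at least the gain of o. That gain is at least the measure of the uncovered part of D_o. By submodularity, it is also at least σ^R(A) − σ^R(A∖{o}) ≥ w_o/Q. Setting θ_o = max(w_o/Q, λ), the set D_o therefore pays at most

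$$\rho\int_0^{w_o+x_o}\frac{dy}{\max(y,\theta_o)}\ \le\ \rho\Big(1+\ln\Big(Q+\frac{x_o}{\lambda}\Big)\Big).$$

By (3) and concavity of the logarithm, these payments total at most ρk(1 + ln 2Q). Hence t ≤ ρk(2 + ln 2Q) ≤ ρβ(R)k. □

**Proof of Theorem 1.** Apply Lemma 3 with ρ = 1, with O an optimal solution, and with T the output minus its last node. □

Estimating the coverage costs almost nothing, and it introduces no shortfall.

**Theorem 2.** *In the setting of Theorem 1, for any φ ∈ (0,1], a randomized algorithm running in time poly(n, 1/φ) returns, with high probability, a set S with σ^R(S) ≥ η and |S| ≤ (1+φ)β(R)·OPT + 2.*

**Proof.** By Lemma 1 with h = 1, a node of C has no live arc entering it from C with probability at least ¼. So every node of C ∖ S has gain at least ¼.

Run Algorithm 1 with every value of σ^R estimated to within ξ = φ/40 by fresh simulations. By Hoeffding's inequality, polynomially many simulations suffice. Each chosen node then has at least 1 − 8ξ ≥ 1/(1+φ) times the largest gain.

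Stop when the estimate reaches η + ξ, or when S = C. In either case σ^R(S) ≥ η. Once the true coverage reaches η, at most one more step occurs, because that step gains at least ¼ ≥ 2ξ. Lemma 3 with ρ = 1 + φ gives the bound. □

### 4.2 An Inapproximability Result

For a subfamily 𝒞 of a set system on U, let cov(𝒞) be the fraction of U that it covers.

**Theorem 3.** *Let δ ∈ (0,½), and take a set system on U in which every element lies in at least one and at most f sets. In time poly(|U|, f, 1/δ), one can construct a simple undirected graph, a number Λ > 0 and a deadline R₀, with 1/δ ≤ R₀ ≤ (f/δ)^O(1), such that under WC:*

1. *every subfamily 𝒞 yields a set S of |𝒞| seeds with σ^{R₀}(S) ≥ Λ(cov(𝒞) − 2δ);*
2. *every seed set S with |S| ≤ |U| yields a subfamily 𝒞 with |𝒞| ≤ |S| and σ(S) ≤ Λ(cov(𝒞) + 2δ).*

Under WC, a node has only one live entering arc on average, so it cannot listen to all the sets containing an element. We restore this ability with a long corridor. A backward exploration rarely crosses the corridor. When it does, it typically arrives in such numbers that it finds any given set.

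The corridor is modeled by a *branching walk*. It starts with one particle at position 1, in generation 0. A particle at position i has Poisson(½) children at i − 1 and, independently, Poisson(½) children at i + 1. Particles at 0 and at y have no children.

**Lemma 4.** *There is an absolute constant c₀ ≥ 2 with the following property. Given an integer a ≥ c₀/δ², put F = a²⁰. In time poly(a) one can compute an integer y with 3 ≤ y ≤ a¹³ and a number g ∈ [a⁻³⁹, 1] such that:*

- *(a) the expected total number of particles is y;*
- *(b) some particle reaches y with probability at most g;*
- *(c) if each particle at y is marked independently with probability 1/(2F), then with probability at least (1−δ)g some particle of generation at most a⁴¹ is marked.*

Lemma 4 is proved in Appendix A.

**Proof of Theorem 3.** Take a = ⌈c₀f/δ²⌉, and take F, y, g from Lemma 4. Pad the system with copies of singletons so that every element lies in exactly F sets. There are now m ≤ F|U| sets. Let M = (a|U|)^{c₁} for a large even constant c₁, and put

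$$R_0=a^{41}+2,\qquad \Lambda=gM^2|U|.$$

Below, o(1) denotes a quantity at most (a|U|)^O(1)·M^(−1/3), where the O(1) does not depend on c₁. We choose c₁ so that these errors are at most δg.

*The graph.* Each element x has its own layers L_0, …, L_y.

- The *inner* layers L_1, …, L_{y−1} have M nodes each. Consecutive inner layers are completely joined.
- L_0 consists of M² leaves, with M of them attached to each node of L_1.
- L_y consists of M²/F *ports*. Each port has F neighbors in L_{y−1}, and each node of L_{y−1} is adjacent to M ports. A disjoint union of complete bipartite graphs achieves this.

Each set has one *set node*, adjacent to all ports of its elements. Finally, a clique K on M³ nodes is completely joined to the set nodes. Inner nodes have degree 2M, and ports have degree 2F.

*Backward exploration.* From v ∈ L_1, explore live arcs backwards in breadth-first order. Process an inner node by testing its entering arcs. Do not process leaves or ports.

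The number of live arcs from each adjacent layer is Binomial(M, 1/(2M)), which is within total variation distance 1/(4M) of Poisson(½). While at most M^(1/3) nodes have been found, one processing step meets an already found node with probability at most M^(−2/3). By Lemma 4(a), the branching walk has more than M^(1/3) particles with probability o(1). So the exploration can be coupled to coincide with the branching walk with probability 1 − o(1).

*Claim 1.* Seed the set nodes of 𝒞, and suppose one of them contains x. The arcs from this node to the ports found by the exploration are untested, and each is live with probability 1/(2F). By Lemma 4(c), each leaf of x is active by time R₀ with probability at least (1−δ)g − o(1) ≥ (1−2δ)g. Summing over these leaves proves the claim.

*Claim 2.* We may assume that S contains no leaf. Let U′ be the set of elements covered by the set nodes in S. Let 𝒞 consist of the corresponding sets, with each padding singleton replaced by an original set containing its element. Then |U′| ≤ |U|·cov(𝒞).

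Consider simple random walk on the graph, killed when it enters a leaf. A simple path that avoids leaves and ends at v is live with exactly the probability that the walk from v traces it backwards. Put τ = M^(3/2). Apply a union bound to the paths with at most τ arcs that meet S only at their first node, and apply Lemma 1 to longer paths. For every non-leaf v, this gives

$$\Pr[v\text{ is ever active}]\le\Pr[\text{the walk from }v\text{ meets }S\text{ within }\tau\text{ steps}]+4/\tau. \tag{4}$$

We need two facts about the walk.

**(W1)** Start at a uniform node of L_1 or of L_y. The *first phase* lasts until the walk is killed or reaches a set node. During it, the layer index is a simple random walk absorbed at 0 and y + 1, so the phase lasts y steps on average. The position is always uniform within its layer, and each layer has at least M nodes. Hence the walk meets a seed in this phase with probability at most y|S|/M = o(1). The first set node reached, if any, is uniform among the F sets containing x.

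**(W2)** From a set node, the walk steps to a port with probability at most |U|/M. Otherwise it steps to a uniform node of K. From K, each step reaches a set node or a seed with probability at most (m + |S|)/M³. So from an unseeded set node, the walk meets S within τ steps with probability o(1).

We now bound the contribution of each kind of node.

- *Leaves of x ∉ U′.* A leaf is active exactly when its neighbor is. By (4), (W1) and (W2), the average activation probability is o(1).
- *Leaves of x ∈ U′.* The neighbor v is active only if its exploration finds a port or an inner seed. The first event has probability at most g + o(1), by Lemma 4(b). The second has average probability o(1), by the union bound over paths and (W1).
- *Ports.* Let n_x be the number of seeded set nodes containing x. By (4), (W1) and (W2), the ports of x have average activation probability at most n_x/F + o(1). Also Σ_x n_x ≤ f|U| + |S| ≤ (f+1)|U|. Since (f+1)/F² ≤ δa⁻³⁹ ≤ δg, all ports together contribute at most δΛ + o(1)M².
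- *The clique.* By (4) and (W2), it contributes at most |S| + τ(m + |S|) + 4M³/τ = o(1)M².
- *Inner nodes and set nodes.* There are at most yM|U| + m = o(1)M² of them.

Adding up, σ(S) ≤ gM²|U′| + δΛ + o(1)M² ≤ Λ(cov(𝒞) + 2δ). □

**Corollary 1.** *Under WC on simple undirected graphs with no deadline, it is NP-hard to approximate MINTSS within c ln n for some constant c > 0. It is also NP-hard to approximate MAXINF within 1 − 1/e + ε for any fixed ε > 0.*

**Proof.** Set Cover is NP-hard to approximate within (1−ε) ln N on instances of size N (Dinur and Steurer, 2014). Take δ = 1/(5|U|) and η = Λ(1−2δ). Every cover yields a feasible seed set of the same size. Every feasible seed set of size at most |U| yields a cover that is no larger, and a cover of size |U| is trivial to find. Since n = N^O(1), the first claim follows.

For the second claim, take δ a small constant. It is NP-hard to tell whether k sets cover all of U or any k sets cover at most a 1 − 1/e + ε/2 fraction (Feige, 1998). □

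## 5 MINTIME

Our first result says that the logarithm of the deadline cannot be avoided, however long the algorithm is allowed to wait.

**Theorem 4.** *There is a constant c > 0 such that the following holds for every sufficiently large fixed R. Given k, η and a simple undirected graph under WC, it is NP-hard to distinguish between these cases:*

1. *some set S of k seeds has σ^R(S) ≥ η;*
2. *every set S of at most ck ln R seeds has σ(S) < (1 − 1/R)η.*

The second result concerns the linear threshold (LT) model with weights 1/indegree. In its live-arc form, every node that has entering arcs picks one of them uniformly (Kempe et al., 2003). If no node has in-degree one, the same weights define a normalized IC network, to which Theorem 1 applies.

**Theorem 5.** *Assume the Unique Games Conjecture, and fix R ≥ 1 and ε > 0. Under this LT model, on digraphs with no node of in-degree one, MINTSS with deadline R is NP-hard to approximate within R + 1 − ε.*

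The third result matches Theorem 4.

**Theorem 6.** *Take a feasible MINTIME instance on a normalized digraph, or under WC on an undirected graph. For any fixed φ ∈ (0,1], a randomized polynomial-time algorithm returns, with high probability, a deadline R ≤ R_OPT and a set S with*

$$\sigma^R(S)\ge\eta\qquad\text{and}\qquad |S|\le(1+\varphi)\,\beta(R_{\mathrm{OPT}})\,k+2 .$$

### 5.1 Inapproximability Proofs

To keep the deadline small, we need hard set systems of low frequency. The next lemma is proved in Appendix B.

**Lemma 5.** *Fix an integer ℓ ≥ 2. For set systems in which every element lies in at least one and at most ℓ^O(1) sets, it is NP-hard to tell whether k sets cover U, or any ℓk sets leave at least a 2^(−4ℓ−2) fraction of U uncovered.*

**Proof of Theorem 4.** Apply Theorem 3 to the systems of Lemma 5, with δ = 2^(−4ℓ−5) and η = Λ(1−2δ). Then R₀ ≤ e^{c′ℓ} for an absolute constant c′. Choose ℓ = ⌊(ln R)/c′⌋, so that R ≥ R₀ ≥ 1/δ.

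If k sets cover U, then k seeds reach η within R rounds. Otherwise ℓk < |U|, because |U| sets always suffice to cover U. In that case every set S of at most ℓk seeds has

$$\sigma(S)\le\Lambda(1-6\delta)<(1-\delta)\eta\le(1-1/R)\eta .$$

Take c = 1/(2c′). □

**Proof of Theorem 5.** Svensson (2012, Theorem 1.1) proved, under the Unique Games Conjecture, that the following cases are NP-hard to distinguish for an N-node acyclic digraph and any fixed ε′ > 0. Either some set of at most (1/(R+1) + ε′)N nodes meets every path with R + 1 nodes, or every such set has at least (1−ε′)N nodes.

Add two source nodes with arcs to all N nodes, and set η = N + 2. We claim that S is feasible exactly when it contains both sources and meets every path with R + 1 original nodes.

The sources must clearly be seeded. If some such path avoids S, all its arcs are picked with positive probability, and its last node is then inactive at time R. Conversely, following picked arcs backwards for R steps either reaches a source or traces such a path. Taking ε′ small and N large gives the ratio. □

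### 5.2 A Bicriteria Approximation

**Proof of Theorem 6.** If k ≥ η, return R = 0 and any ⌈η⌉ nodes. Otherwise run the algorithm of Theorem 2 for R = 1, 2, …, n − 1, and accept the first output of size at most (1+φ)β(R)k + 2.

With high probability, every output reaches coverage η by its own deadline. At R = R_OPT we have OPT ≤ k, so the search stops no later than that. The size bound follows because β is increasing. □

## 6 Conclusions

Under the weighted cascade model, the budget overrun needed to meet a coverage target by round R is Θ(log R). The plain greedy algorithm attains this bound, with no shortfall and no extra time. The upper and lower bounds both come from the polynomial decay of survival in a critical branching process.

Three questions remain open. First, we have not matched the leading constants. Second, we do not cover directed WC networks with nodes of in-degree one, where chains of certain arcs invalidate Lemma 1. Third, we have treated only unit seed costs.

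## Appendix A: Proof of Lemma 4

For y ≥ 2, let Z_y be the number of particles that stop at y, and let q(y) = Pr[Z_y ≥ 1].

*Moments.* Expected particle counts equal expected visit counts of simple random walk. The walk from 1, absorbed at 0 and y, visits a position 0 < j < y on average 2(y−j)/y times. Summing over j and adding 1 for the stopped particles proves (a).

If the first particle starts at i, then E Z_y = i/y. Since offspring numbers are Poisson, the quantities v_i = E[Z_y(Z_y − 1)] form the least nonnegative solution of

$$v_i=\tfrac12(v_{i-1}+v_{i+1})+(i/y)^2,\qquad v_0=v_y=0 .$$

Hence v_1 ≤ 2Σ_{j<y}(j/y)² ≤ 2y/3, and so E Z_y² ≤ y when the start is 1. The first and second moment methods give

$$y^{-3}\le q(y)\le 1/y. \tag{5}$$

*Survival.* The descendants of a particle survive h generations with probability at most 4/(h+4). This follows from the induction in Lemma 1, since e^(−s) ≥ (1 − s/2)² for s ∈ [0,1].

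Put Δ = a¹² and h = 16F. Survival for h generations has probability at most 1/(4F). Some descendant moves Δ steps to the right within h generations with probability at most that of simple random walk doing so. This is at most

$$\exp(-\Delta^2/2h)=\exp(-a^4/32)\le 1/(4F).$$

So a particle at y, if allowed to continue, has a descendant at y + Δ with probability at most 1/(2F). Distinct particles act independently, so

$$q(y+\Delta)\le 1-\mathbb E\big[(1-1/(2F))^{Z_y}\big]. \tag{6}$$

The right side is the probability that some particle at y is marked.

*Choice of y.* Put N = a⁴¹. The probability of reaching y within N generations is at least q(y) − 4/N. It equals u_1 after N iterations of

$$u_i\leftarrow 1-\exp\big(-\tfrac12(u_{i-1}+u_{i+1})\big),$$

with u_0 = 0 and u_y = 1 held fixed and the other entries starting at 0. This map is 1-Lipschitz in the maximum norm, so rounding errors only add. For y ≤ a¹³ we can therefore compute, in time poly(a), a number g(y) with q(y) ≤ g(y) ≤ q(y) + 5/N.

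By (5), the numbers g(Δ), g(2Δ), …, g(aΔ) lie in [a⁻³⁹, 1]. For c₀ large, (1 − δ/4)^(a−1) < a⁻³⁹. Hence some y ∈ {Δ, …, (a−1)Δ} satisfies g(y+Δ) ≥ (1 − δ/4)g(y).

Take this y and g = g(y). Then (b) holds. By (6) and the survival bound, the probability in (c) is at least

$$q(y+\Delta)-4/N\ \ge\ (1-\delta/4)g-9/N\ \ge\ (1-\delta)g. \qquad\square$$

## Appendix B: Proof of Lemma 5

A Label Cover instance is a biregular bipartite graph with a map π_e from left labels to right labels on each edge e. A labeling satisfies e if π_e maps the label of its left end to the label of its right end. By Arora et al. (1998) and Raz (1998), for every fixed s ∈ (0,½) it is NP-hard to tell whether all edges, or at most an s fraction of them, can be satisfied. This holds with label sets of size s^(−O(1)). Take s = 1/(16ℓ²).

We may assume that the two sides have equal size. To arrange this, replace each vertex by as many copies as the opposite side has vertices, and join all copies of adjacent vertices. This preserves biregularity and the optimum. Let k be the resulting number of vertices.

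The elements are the pairs (e,z), where e is an edge and z assigns a bit to each right label. There is one set for each vertex and label:

- for a left vertex p and label α, the set contains the (e,z) with p ∈ e and z(π_e(α)) = 1;
- for a right vertex q and label γ, the set contains the (e,z) with q ∈ e and z(γ) = 0.

Each element lies in at least one and at most ℓ^O(1) sets. A labeling that satisfies every edge gives a cover by k sets.

Now suppose that no labeling satisfies more than an s fraction of the edges. Choose at most ℓk sets, and view them as a list of labels at each vertex. The two lists of a random edge have expected total length at most 2ℓ. So at least half the edges are *short*, meaning that their total length is at most 4ℓ.

Label each vertex uniformly from its list, or arbitrarily if the list is empty. A short edge whose lists contain a satisfying pair is satisfied with probability at least 1/(4ℓ²). Such edges therefore form at most a 4ℓ²s = ¼ fraction of all edges.

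Thus at least a quarter of the edges are short and have no satisfying pair. For such an edge, (e,z) is uncovered whenever z is 0 on the image of the left list and 1 on the right list. These two sets of labels are disjoint, so this holds for at least a 2^(−4ℓ) fraction of all z. Hence at least a 2^(−4ℓ−2) fraction of the elements is uncovered. □
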